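# Safe Feedback Motion Planning with One Generic Scalar Sensor: A Contraction Theory and Signal Injection Based Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction-based $\mathcal L_1$-adaptive control certifies arbitrarily thin tubes around planned trajectories, provided that the whole state is measured. In this paper we remove that requirement. We consider control-affine systems with a full-rank input matrix, a control contraction metric, and a bounded Lipschitz matched uncertainty. We show that one generic noise-free scalar measurement yields the same uniform and ultimate tubes for every plan with bounded input, whatever the number of states and uncertainty channels. The input amplitude stays bounded as the tube shrinks, while the bandwidth grows polynomially.

Two further results concern plans of finite duration with a known initial state on the plan. For smooth systems and plans through regular points, we give a rank condition that is necessary and sufficient for arbitrarily thin tubes with bounded inputs. For a given plan, at least two inputs and a generic scalar sensor, the smallest radius is of exact order one over the input slew rate.

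## 1 Introduction

A planner can route a robot through a narrow passage only if the tracking error is known in advance to be small. Keeping it small requires the controller to detect disturbances and cancel them, which is difficult when few quantities are sensed. An underwater vehicle, for instance, may know only its range to one beacon while unknown forces act along all three axes. A force that moves it around the beacon leaves the range unchanged.

Control contraction metrics (CCMs) [2] give a constructive route to tracking controllers for underactuated nonlinear systems. Under bounded disturbances they certify tubes whose width is set by the disturbance bound [3, 4]. Lakshmanan, Gahlawat and Hovakimyan [1, Theorem 5.1] added $\mathcal L_1$-adaptive control [5] and showed that the contribution of a matched uncertainty to the tube can be made arbitrarily small. Later work obtained exponential convergence through disturbance estimation [6] and adapted the tube analysis to quadrotors [7]. These results use the full state. Contraction-based output feedback planning is treated in [8], where the tubes retain a width determined by the disturbance and perception bounds.

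Uncertainties can also be cancelled from partial measurements. The tools include unknown-input and sliding-mode observers [9, 10], extended high-gain observers [11], and $\mathcal L_1$ output feedback [12]. They invert the map from the uncertainty to the output. They therefore need at least as many sensors as uncertainty channels, together with a minimum-phase property.

Another line of work uses the input to improve observability. Time-varying inputs serve this purpose in [13]. High-frequency signal injection [14, 15] produces virtual measurements, such as the derivative of the output along an input vector field. Extremum seeking [16] stabilizes uncertain systems from one scalar signal, but that signal must be a control Lyapunov function. Observability with both known and unknown inputs is studied in [17], and the generic observability of scalar outputs goes back to [18, 19].

In this paper we extend the main theorem of [1] to output feedback, including the case of fewer sensors than uncertainty channels. The key observation is that a Lipschitz uncertainty cannot imitate a fast probing input, however small the amplitude of that input. Probes on nested time scales then reveal iterated derivatives of the sensor function. We prove the following.

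1. The uniform and ultimate tubes of [1] hold under a detectability condition on these derivatives. The input bound does not grow as the tube shrinks (Theorem 5.1). Full state measurement is the simplest special case.
2. Almost every polynomial perturbation of any smooth scalar sensor satisfies the condition for all plans at once. With such a sensor and no noise, the initial state need not be known (Theorem 5.2).
3. For smooth systems and finite-duration plans through regular points, with a known initial state on the plan, a rank condition characterizes the sensors that allow arbitrarily thin tubes with bounded inputs (Corollary 5.1).
4. When one probing scale suffices, the added radius is $O(1/\omega)$ at bandwidth $\omega$. With at least two inputs and a scalar sensor of relative degree one, no bounded controller with slew rate $O(\omega)$ achieves a better order (Theorem 5.3).

Section 2 states the problem, and Section 3 recalls what we need from contraction theory. The controller is given in Section 4 and analyzed in Section 5. Section 6 contains examples, and the proofs are in the appendices.

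### Notation

Vectors carry the Euclidean norm and matrices the induced norm. We write $[R]_{\mathbb S}=(R+R^\top)/2$, and $R^\dagger$ is the Moore–Penrose inverse. The derivative of $\phi$ along a vector field $f$ is $\partial_f\phi$. Smooth means $\mathcal C^\infty$. Differential equations hold almost everywhere. The positive constant $\kappa$ may change from line to line.

## 2 Problem Statement

The system is

$$\dot x=f(x)+B(x)\big(u+h(t,x)\big),\qquad y=c(x)+\nu(t), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The functions $f$, $B=[b_1\cdots b_m]$ and $c$ are known. The uncertainty $h$ and the measurable noise $\nu$ are not. A planner supplies a pair $(x^\star,u^\star)$ with

$$\dot x^\star=f(x^\star)+B(x^\star)u^\star,\qquad x^\star(0)=x_0^\star . \tag{2}$$

The plan is defined on $[0,\infty)$ or on $[0,t_f]$ with $t_f>0$. In the second case it has *finite duration*. Statements made for all $t$ refer to this interval.

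**Definition 2.1.** Let $\Omega(\rho,x^\star(t))$ be the closed ball of radius $\rho$ about $x^\star(t)$. An *output feedback* is a deterministic causal map from $y$ to $u$, which may depend on the model and the plan. It *keeps the tube of radius $\rho$* if closed-loop solutions exist and all of them satisfy $x(t)\in\Omega(\rho,x^\star(t))$, for all $t$ and every admissible $h$.

Let $\mathcal X$ be a compact safe set and $\mathcal D\supset\mathcal X$ an open set.

**Assumption 2.1.** For all $t$, we have $\Omega(\rho,x^\star(t))\subset\mathcal X$ and $\|u^\star(t)\|\le\Delta_{u^\star}$.

**Assumption 2.2.** On $\mathcal D$, the function $f$ is $\mathcal C^1$, the functions $B$ and $c$ are smooth, and $B$ has full column rank.

**Assumption 2.3.** The admissible uncertainties are those that, on $\mathcal D$, satisfy $\|h\|\le\Delta_h$, are $\Delta_{h_t}$-Lipschitz in $t$, and are locally $\Delta_{h_x}$-Lipschitz in $x$. The three constants are positive and known.

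**Remark 2.1.** These are the assumptions of [1], where $c(x)=x$ and $\nu=0$. There $B$ is only required to be $\mathcal C^1$. However, condition (3c) below makes its columns Killing fields of a smooth metric, and such fields are smooth. One may therefore take $\mathcal D$ to be the open tube of [1] and $\mathcal X$ the closure of a slightly thinner one.

## 3 Preliminaries on Contraction Theory

**Assumption 3.1.** There are a smooth symmetric $M(x)$ and constants $\lambda,\underline\alpha,\overline\alpha>0$ such that, on $\mathcal X$,

$$\underline\alpha\,\mathbb I_n\preceq M\preceq\overline\alpha\,\mathbb I_n, \tag{3a}$$

$$\delta^\top MB=0\ \Rightarrow\ \delta^\top\Big(\partial_fM+2\Big[M\frac{\partial f}{\partial x}\Big]_{\mathbb S}+2\lambda M\Big)\delta\le0, \tag{3b}$$

$$\partial_{b_i}M+2\Big[M\frac{\partial b_i}{\partial x}\Big]_{\mathbb S}=0,\qquad i=1,\dots,m. \tag{3c}$$

This is the CCM assumption of [1], normalized as in [2]. Write

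$$A(x,u)=\frac{\partial f}{\partial x}+\sum_iu_i\frac{\partial b_i}{\partial x},$$

and let $\mathcal E$ be the squared Riemannian distance in $\mathcal X$. Given a nominal initial state $x_0$ and an arbitrary margin $\rho_a>0$, we require the radius in Assumption 2.1 to satisfy

$$\rho\ge\rho_r+\rho_a,\qquad \rho_r:=\sqrt{\overline\alpha/\underline\alpha}\,\|x_0-x_0^\star\|. \tag{4}$$

A curve from $x_0^\star$ whose Riemannian length is at most that of the segment to $x_0$ stays in $\Omega(\rho_r,x_0^\star)$. Hence a minimizing geodesic joins the two points, and $\mathcal E(x_0^\star,x_0)\le\underline\alpha\rho_r^2$.

The next lemma is a local form of the construction in [2]. We prove it in Appendix A.

**Lemma 3.1.** *Let Assumptions 2.1, 2.2 and 3.1 and condition (4) hold. There is a continuous gain $K(x)$ such that*

$$\partial_{f+Bu}M+2\big[M(A(x,u)+BK)\big]_{\mathbb S}\preceq-2\lambda M,\qquad x\in\mathcal X,\ u\in\mathbb R^m. \tag{5}$$

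*With $\Delta_K=\max_{\mathcal X}\|K\|$, there is also a solution of $\dot x_r=f(x_r)+B(x_r)u_r$, $x_r(0)=x_0$, such that*

$$\|x_r(t)-x^\star(t)\|\le e^{-\lambda t}\sqrt{\mathcal E(x_0^\star,x_0)/\underline\alpha},\qquad \|u_r(t)-u^\star(t)\|\le\Delta_K\rho_r. \tag{6}$$

We fix such a pair and call it the *reference trajectory*. When $x_0=x_0^\star$, it is the plan itself.

## 4 Signal Injection Based $\mathcal L_1$-Adaptive Control

The input is

$$u=u_f+u_p, \tag{7}$$

where $u_p$ is a probing signal and $u_f$ is a filtered feedback. The design has an order $k\ge0$, an amplitude $\mu>0$ and an accuracy $\epsilon\in(0,1)$.

### 4.1 Virtual outputs

For a smooth vector function $\phi$ and $G=\frac{\partial\phi}{\partial x}B$, the dynamics give

$$\frac{d}{dt}\phi(x)=\partial_f\phi+G\,(u+h).$$

Two quantities can be extracted from this equation without knowing $h$. The first is $G$, which is the response to fast changes in $u$, as in [14]. The second is the component of $\partial_f\phi$ outside the range of $G$, as in the inversion algorithm of [20]. We iterate both operations.

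**Definition 4.1.** The *virtual outputs* are $\phi_0=c$ and

$$\phi_j=\Big(\phi_{j-1},\ \operatorname{vec}G_{j-1},\ N_j(G_{j-1})\,\partial_f\phi_{j-1}\Big),\qquad G_j=\frac{\partial\phi_j}{\partial x}B. \tag{8}$$

Each $N_j$ is a smooth matrix-valued function defined on all matrices of the size of $G_{j-1}$. It is chosen so that $N_j(G_{j-1})G_{j-1}=0$ on $\mathcal X$ and $\phi_j$ is smooth. The choice $N_j=0$ is always allowed.

Along the reference trajectory, put

$$A_r=A(x_r,u_r),\qquad B_r=B(x_r),\qquad K_r=K(x_r),\qquad H=\frac{\partial\phi_k}{\partial x}(x_r).$$

**Assumption 4.1.** There are a bounded Lipschitz matrix $E(t)$, a bounded measurable matrix $L(t)$, and constants $\kappa_o,\lambda_o>0$ with two properties. First, $EHB_r=\mathbb I_m$. Second, with the projection $\Pi=\mathbb I_n-B_rEH$, every solution of

$$\dot\zeta=F\zeta,\qquad F:=\dot\Pi+\Pi(A_r-LH), \tag{9}$$

with $\zeta(\tau)\in\operatorname{range}\Pi(\tau)$ satisfies $\|\zeta(t)\|\le\kappa_oe^{-\lambda_o(t-\tau)}\|\zeta(\tau)\|$ for $t\ge\tau$.

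This is a time-varying form of the unknown-input observer condition of [9]. We impose it on $\phi_k$ rather than on $c$.

**Proposition 4.1.** *Under the hypotheses of Lemma 3.1, Assumption 4.1 holds in each of the following cases.*

*(a) $\partial\phi_k/\partial x$ has rank $n$ on $\mathcal X$. The constants are then uniform over all plans satisfying Assumption 2.1.*

*(b) The plan has finite duration, and $\operatorname{rank}G_k(x_r(t))=m$ for all $t$.*

*(c) $B$ and $M$ are constant, $k=1$, $N_1=0$, and $c(x)=\frac12(x-a)^\top M(x-a)$ for some $a\in\mathbb R^n$.*

### 4.2 Probing signal: $u_p(t)$

Let $T_j=\epsilon^{2^{k-j}}$ for $j=0,\dots,k$, so that $T_{j-1}=T_j^2$ and $T_k=\epsilon$. Define

$$\psi_j(t)=\sqrt2\,\big[\sin(2\pi t/T_j)\ \cdots\ \sin(2\pi mt/T_j)\big]^\top,\qquad u_p=\mu\sum_{j=1}^k\psi_j. \tag{10}$$

Let $\langle\cdot\rangle_j$ denote the mean over $[t-T_j,t]$. Then $\langle\psi_j\rangle_j=0$ and $\langle\psi_j\psi_j^\top\rangle_j=\mathbb I_m$.

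Starting from $\hat\phi_0=y$, we compute, for $t\ge T_1+\dots+T_j$,

$$\begin{aligned}
d_j&=\frac{\hat\phi_{j-1}(t)-\hat\phi_{j-1}(t-T_j)}{T_j},\qquad R_j=\langle u\psi_j^\top\rangle_j,\\
\hat G_{j-1}&=\Big(d_j\psi_j(t)^\top-\langle\hat\phi_{j-1}\dot\psi_j^\top\rangle_j\Big)R_j^{-1},\\
\hat\phi_j&=\Big(\hat\phi_{j-1},\ \operatorname{vec}\hat G_{j-1},\ N_j(\hat G_{j-1})\,d_j\Big).
\end{aligned} \tag{11}$$

Before time $T_1+\dots+T_k\le k\epsilon$, the controller uses $\hat\phi_k=\phi_k(x_0)$.

### 4.3 $\mathcal L_1$-adaptive control: $u_f(t)$

The *state predictor* estimates $\xi=x-x_r$:

$$\dot{\hat\xi}=A_r\hat\xi+B_r(u-u_r+\hat\sigma)-L\tilde y,\qquad \tilde y=\phi_k(x_r)+H\hat\xi-\hat\phi_k,\qquad\hat\xi(0)=0. \tag{12}$$

The *adaptation law* is

$$\hat\sigma=\operatorname{sat}(-\Gamma E\tilde y), \tag{13}$$

where $\operatorname{sat}$ is the nearest-point projection onto the ball of radius $\Delta_h+\mu$. This boundary-layer form of the injection in [10] replaces the gradient law of [1].

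The *control law* passes the whole feedback through the filter $\omega/(s+\omega)$:

$$\dot u_f=\omega(v-u_f),\qquad v=u_r+K_r\hat\xi-\hat\sigma,\qquad u_f(0)=0. \tag{14}$$

### 4.4 Filter bandwidth and adaptation rate

We set

$$\Delta_v=\Delta_{u^\star}+\rho\Delta_K+\Delta_h+\mu,\qquad \omega=\frac{\mu}{8\sqrt{2m}\,\Delta_v\,\epsilon},\qquad\Gamma=\frac1\epsilon. \tag{15}$$

This bandwidth is low enough that the feedback cannot cancel the probe.

## 5 Performance Analysis

We first bound the error in the virtual outputs, and then the distance from the state to the reference trajectory. The proofs are in Appendix B.

**Lemma 5.1.** *Let Assumptions 2.2 and 2.3 hold, and let $\epsilon$ be small. Suppose that on $[0,\tau]$ we have $x\in\mathcal X$, $\|u_f\|\le\Delta_v$, $\|\dot u_f\|\le2\omega\Delta_v$ and $\|\nu\|\le T_0$. Then the matrices $R_j$ are invertible, and*

$$\|\hat\phi_j(t)-\phi_j(x(t))\|\le\kappa T_j,\qquad T_1+\dots+T_j\le t\le\tau,$$

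*where $\kappa$ is independent of $\epsilon$, $\tau$, $h$ and $\nu$.*

**Lemma 5.2.** *Let Assumptions 2.1–2.3, 3.1 and 4.1 and condition (4) hold. There is a $\kappa$ such that, for all small $\epsilon$, the conditions $\|x(0)-x_0\|\le\epsilon$ and $\|\nu\|\le T_0$ imply that the closed loop has a unique solution for all $t$, with*

$$\max\{\|x-x_r\|,\|\hat\xi\|\}\le\kappa\epsilon\le\rho_a .$$

These lemmas give the main result.

**Theorem 5.1.** *Let Assumptions 2.1–2.3, 3.1 and 4.1 and condition (4) hold, and fix any $\mu>0$. There are $\kappa,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\|x(0)-x_0\|\le\epsilon$ and $\|\nu\|\le\epsilon^{2^k}$. Then, for every admissible $h$, the output feedback (7), (10)–(15) achieves*

$$\|x(t)-x^\star(t)\|\le e^{-\lambda t}\sqrt{\frac{\mathcal E(x_0^\star,x_0)}{\underline\alpha}}+\kappa\epsilon\le\rho\qquad\text{for all }t. \tag{16}$$

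*The input satisfies*

$$\|u\|\le\Delta_{u^\star}+\rho\Delta_K+\Delta_h+(1+k\sqrt{2m})\mu, \tag{17}$$

$$\|\dot u\|\le\kappa\,\epsilon^{-\max\{1,\,2^{k-1}\}}. \tag{18}$$

*The constants $\kappa$ and $\epsilon_0$ depend on the plan and on $x_0$ only through $\rho$, $\rho_a$, $\Delta_{u^\star}$ and the bounds in Assumption 4.1.*

For $c(x)=x$ and $k=0$, Assumption 4.1 holds by Proposition 4.1(a). In that case (16) implies both the uniform and the ultimate tube of [1, Theorem 5.1]. The next theorem shows that one scalar can replace the $n$ measurements.

**Theorem 5.2.** *Let Assumptions 2.2, 2.3 and 3.1 hold. In (a) and (b), let $c=c_0+P$, where $c_0$ is any smooth scalar function and $P$ is a polynomial, and take all $N_j=0$.*

*(a) For Lebesgue-almost every $P$ of degree at most $4n+1$, the map $\phi_{2n}$ is an injective immersion of $\mathcal D$. For each such sensor, Theorem 5.1 applies with $k=2n$ to every plan satisfying Assumption 2.1 and (4).*

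*(b) Fix such a plan of finite duration and its reference trajectory. For almost every $P$ of degree at most two, Theorem 5.1 applies with $k=1$.*

*(c) Suppose that $\phi_k$ is an injective immersion of $\mathcal D$ and that $\nu=0$. Suppose that the controller knows only that $\|x(0)-x_0^\star\|\le d_0$, and that Assumption 2.1 holds with $\rho\ge\sqrt{\overline\alpha/\underline\alpha}\,d_0+\rho_a$. Then, for all small $\epsilon$, one output feedback achieves (16) and (17) for every such initial state, with $x(0)$ in place of $x_0$.*

We now turn to limits that apply to every output feedback.

**Definition 5.1.** Let $f$ be smooth. The *canonical* virtual outputs are given by (8) with $N_j(G)=\mathbb I-GG^\dagger$. A point is *regular* if, successively for $j=0,\dots,n+1$, the canonical $G_j$ and $\partial\phi_j/\partial x$ have constant rank near it.

The regular points form an open dense set, on which these virtual outputs are smooth.

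**Theorem 5.3.** *Let Assumptions 2.2 and 2.3 hold, let $\nu=0$, and let $x(0)$ be known. Fix $\bar u>0$ and a point $\bar x=x^\star(\bar t)\in\mathcal D$, where $\bar t$ is not the final time. There are $r_*,\kappa_*>0$ such that the following holds for every output feedback that satisfies $\|u\|\le\bar u$ and keeps the tube of radius $r$.*

*(a) If $f$ is smooth, $\bar x$ is regular, and the canonical $G_n(\bar x)$ has rank less than $m$, then $r\ge r_*$.*

*(b) If $\operatorname{rank}G_0(\bar x)=p<m$ and $u$ is $\Delta_{\dot u}$-Lipschitz, then $r\ge\min\{r_*,\kappa_*/\Delta_{\dot u}\}$.*

*(c) If $\operatorname{rank}G_0(\bar x)=p<m$ and the tube is kept for all measurable $h(t)$ with $\|h\|\le\Delta_h$, then $r\ge r_*$.*

**Corollary 5.1.** *Let Assumptions 2.1–2.3 and 3.1 hold, with $f$ smooth, $\nu=0$ and $x(0)=x_0^\star$. Suppose that the plan has finite duration and passes only through regular points. Then tubes of every positive radius can be kept, with a common bound on $\|u\|$, if and only if the canonical $G_n$ has rank $m$ along the plan.*

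### Discussion

Since $\mu$ is arbitrary, the amplitude (17) can be brought as close as desired to $\Delta_{u^\star}+\rho\Delta_K+\Delta_h$. These three terms account for the plan, the contraction feedback and the cancellation of $h$, all of which are also present with full state measurement. The missing sensors are paid for in bandwidth and in sensor accuracy.

For $k=1$ the bandwidth cost is sharp. Take $m\ge2$, a finite-duration plan with $x(0)=x_0^\star$, and a generic sensor as in Theorem 5.2(b). Almost every such sensor also has $G_0(x_0^\star)\ne0$. For any fixed $\bar u$ at least as large as (17), Theorems 5.1 and 5.3(b) show that the smallest radius is $\Theta(1/\Delta_{\dot u})$ as $\Delta_{\dot u}\to\infty$. Theorem 5.3(c) shows that boundedness of $h$ alone would not suffice.

The results have limits. The tolerated noise $\epsilon^{2^k}$ and the slew rate (18) deteriorate rapidly with $k$, so small orders are the ones of practical interest. Section 6.3 shows that the exponent in (18) is optimal in the worst case for $k=1,2$. We do not claim this for $k\ge3$. On an infinite horizon we prove only that Assumption 4.1 is sufficient.

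## 6 Illustrative Examples

The following examples are worked analytically.

### 6.1 Navigation from a single range

Let $x=(x_1,x_2)\in\mathbb R^3\times\mathbb R^3$ and

$$\dot x_1=x_2,\qquad\dot x_2=f_2(x)+u+h,\qquad c=\tfrac12\|x_1-a\|^2,$$

with $f_2$ of class $\mathcal C^1$. The constant metric $\delta^\top M\delta=\|\delta_1\|^2+\|\delta_1+\delta_2\|^2$ satisfies (3) with $\lambda=1$.

Since $G_0=0$, we may take $N_1=1$, which adds $(x_1-a)^\top x_2$ to the virtual output. Its derivative along $B$ is $x_1-a$, which therefore belongs to $\phi_2$. We take $N_2=0$. The components $x_1-a$ have zero derivative along $B$, so a constant $N_3$ that selects them adds $x_2$.

Thus $\phi_3$ is an injective immersion. By Theorem 5.2(c), one noise-free range gives the tubes (16) for every plan satisfying Assumption 2.1. This holds against three unknown forces and from an unknown initial state in the prescribed ball.

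### 6.2 Flat metrics

The motion planning example in [1, Section 6.2] has constant $B$ and $M$. By Proposition 4.1(c), the squared $M$-distance to any fixed point can replace the state. This holds for every plan, on an infinite horizon, with $k=1$ and added radius $O(1/\omega)$.

### 6.3 Degenerate sensors

Let $\dot x=u+h$ in $\mathbb R^2$, with $x^\star\equiv0$, $x(0)=0$ and $c=x_1+x_1^kx_2$, where $k\ge1$. The map $\phi_k$ contains $c$ and $\partial^kc/\partial x_1^k$, whose gradients are independent near the origin. Theorem 5.1 therefore keeps radius $r$ with slew rate $O(r^{-2^{k-1}})$.

On the other hand, $G_0(x)=[1\ \ 0]+O(\|x\|^k)$. The two trajectories in the proof of Theorem 5.3 stay within $4r$ of the origin, so the last term in (B.7) is $O(r^k\Delta_{\dot u})$. That proof then forces $\Delta_{\dot u}\ge\kappa_*r^{-k}$ for small $r$, with a possibly smaller $\kappa_*$. The two orders agree for $k=1,2$.

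## 7 Conclusion and Future Work

For Lipschitz matched uncertainties, the tubes of contraction-based $\mathcal L_1$ control do not require state measurement. One generic scalar sensor of sufficient accuracy is enough, and the probes can have arbitrarily small amplitude. It remains open to locate the worst-case slew exponent between $k$ and $2^{k-1}$ for $k\ge3$. It would also be useful to find the best tube at a fixed noise level.

# Appendix

## A Technical Results

**Proof of Lemma 3.1.** Let $S$ be the matrix in parentheses in (3b). Put $Y=MB$, $Q=YY^\dagger$ and $K=-Y^\dagger S(\mathbb I-Q/2)$. Then

$$S+2[YK]_{\mathbb S}=(\mathbb I-Q)S(\mathbb I-Q)\preceq0$$

by (3b). The terms of (5) that contain $u$ vanish by (3c). This proves (5).

Fix a step $\tau>0$, and let $\gamma(\cdot,0)$ be a minimizing geodesic from $x_0^\star$ to $x_0$. On $[i\tau,(i+1)\tau]$, move each point $\gamma(s,\cdot)$, $s\in[0,1]$, by the nominal dynamics with input

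$$u^\star(t)+\int_0^sK(\gamma(s',i\tau))\,\gamma_s(s',i\tau)\,ds'.$$

Then $\gamma(0,t)=x^\star(t)$. While the curve has length at most $\sqrt{\mathcal E(x_0^\star,x_0)}$, it lies in $\Omega(\rho_r,x^\star(t))$, and the integral has norm at most $\Delta_K\rho_r$.

The tangent $\delta=\gamma_s$ satisfies

$$\dot\delta=A\delta+B(\gamma)K(\gamma(s,i\tau))\,\delta(s,i\tau).$$

Over one step, $\gamma$ changes by $O(\tau)$ and $\delta$ changes by $O(\tau)\|\delta\|$. Uniform continuity of $K$ gives $\dot\delta=(A+BK)\delta+o(1)\|\delta\|$, uniformly as $\tau\to0$. By (5), as long as the curve is in $\mathcal X$, its length is at most $e^{-(\lambda-o(1))t}\sqrt{\mathcal E(x_0^\star,x_0)}$. Since $\rho>\rho_r$, the construction continues for all $t$ when $\tau$ is small.

Let $\tau\to0$. Along a subsequence, the endpoints $\gamma(1,\cdot)$ converge locally uniformly and their inputs converge weakly-$*$. The dynamics are affine in the input, so the limit is a nominal solution. It satisfies (6). ∎

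**Lemma A.1.** *Let $Z$ be a $d$-dimensional manifold, possibly with boundary. For $z\in Z$, let $\Lambda_z:\mathbb R^J\to\mathbb R^l$ be a surjective affine map that depends locally Lipschitz continuously on $z$. If $d<l$, then the set of $P$ such that $\Lambda_z(P)=0$ for some $z$ has measure zero.*

**Proof.** Near any $z$, one fixed $l\times l$ minor of the linear part is invertible. Solve $\Lambda_z(P)=0$ for the corresponding $l$ coordinates of $P$. The solutions form a locally Lipschitz image of a subset of $\mathbb R^{d+J-l}$, and this image is null in $\mathbb R^J$. Countably many such neighborhoods cover $Z$. ∎

**Proof of Proposition 4.1.** Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=0$. Along (9), therefore,

$$\frac d{dt}\big[(\mathbb I-\Pi)\zeta\big]=-\Pi\dot\Pi(\mathbb I-\Pi)\zeta .$$

Solutions that start in the range of $\Pi$ thus stay in it.

(a) Take $E=B_r^\dagger H^\dagger$ and $L=\ell H^\dagger$. On the range of $\Pi$ we have $F\zeta=(\dot\Pi+\Pi A_r)\zeta-\ell\zeta$. Choose $\ell>\operatorname{ess\,sup}\|\dot\Pi+\Pi A_r\|$. All bounds are uniform, since $\mathcal X$ is compact and $u_r$ is uniformly bounded.

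(b) Take $E=(HB_r)^\dagger$ and $L=0$. On a finite interval, Grönwall's inequality gives the required estimate for a large enough $\kappa_o$.

(c) The virtual output contains $B^\top M(x-a)$. Choose $E$ constant with $EH=(B^\top MB)^{-1}B^\top M$, and take $L=0$. Then $\Pi$ is the constant $M$-orthogonal projection onto $\ker B^\top M$. On that subspace, (3b) gives

$$\frac d{dt}\zeta^\top M\zeta=2\zeta^\top MA_r\zeta\le-2\lambda\zeta^\top M\zeta.\qquad ∎$$

## B Main Results

**Proof of Lemma 5.1.** The input, and hence $\dot x$, is bounded independently of $\epsilon$. The matrix $R_j$ has four kinds of contribution.

- The probe $\mu\psi_j$ contributes $\mu\mathbb I_m$.
- Since $\langle\psi_j\rangle_j=0$, the feedback $u_f$ contributes at most $2\omega\Delta_vT_j\sqrt{2m}\le\mu/4$ in norm.
- A slower probe $\psi_i$, $i>j$, contributes $O(T_j/T_i)=O(\epsilon)$ for the same reason.
- A faster probe $\psi_i$, $i<j$, has a primitive of size $O(T_i)$. Integration by parts bounds its contribution by $O(T_i/T_j)=O(\epsilon)$.

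Hence $\|R_j-\mu\mathbb I_m\|\le\mu/2$ for small $\epsilon$.

The claim for $j=0$ is the noise bound. Assume it for $j-1$, and write $\phi=\phi_{j-1}$ and $G=G_{j-1}$. Along the trajectory,

$$\dot\phi=a+Gu,\qquad a=\partial_f\phi+Gh .$$

By Assumption 2.3 and the bound on $\dot x$, both $a$ and $G$ are Lipschitz in time, uniformly in $\epsilon$. Freezing them at time $t$ and using $\langle\psi_j\rangle_j=0$ gives

$$\langle\dot\phi\,\psi_j^\top\rangle_j=G(x(t))R_j+O(T_j).$$

By integration by parts and periodicity, the left side equals

$$\frac{\phi(x(t))-\phi(x(t-T_j))}{T_j}\,\psi_j(t)^\top-\langle\phi\,\dot\psi_j^\top\rangle_j .$$

Replacing $\phi$ by $\hat\phi_{j-1}$ changes this expression by $O(T_{j-1}/T_j)=O(T_j)$. Therefore $\hat G_{j-1}=G(x(t))+O(T_j)$.

In the same way,

$$d_j=\partial_f\phi(x(t))+G(x(t))\langle u+h\rangle_j+O(T_j).$$

In particular, $d_j$ is bounded. Since $N_j$ is smooth and $N_j(G)G=0$, we obtain $N_j(\hat G_{j-1})d_j=N_j(G)\partial_f\phi+O(T_j)$. This completes the induction. ∎

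**Proof of Lemma 5.2.** While the $R_j$ are invertible, the closed loop is a retarded differential equation. Its right side is measurable in $t$ and locally Lipschitz in the past trajectory. It therefore has a unique local solution.

Let $\varpi$ be a nondecreasing modulus of continuity of $\partial f/\partial x$ on $\mathcal X$, with $\varpi(r)\ge r$ and $\varpi(0^+)=0$. Fix $r_0\le\rho_a$, to be reduced below. Consider an interval $[0,\tau]$ on which

$$\varrho:=\max_{[0,\tau]}\max\{\|\xi\|,\|\hat\xi\|\}\le r_0,$$

and put $\beta=\epsilon+\varpi(\varrho)\varrho$. The constants in $O(\cdot)$ below are independent of $\epsilon$, $r_0$, $\tau$, $h$ and $\nu$.

On this interval, $x$ lies in the ball $\Omega(\rho_a,x_r(t))\subset\mathcal X$, and $\|v\|\le\Delta_v$ by (4) and (6). The filter then gives $\|u_f\|\le\Delta_v$ and $\|\dot u_f\|\le2\omega\Delta_v$. By Lemma 5.1, $\hat\phi_k=\phi_k(x)+O(\epsilon)$. The same estimate holds during start-up, because there $\|x-x_0\|=O(\epsilon)$.

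Put $e=\hat\xi-\xi$, $w=u-u_r+h$ and $\tilde B=B(x)-B_r$. Then $w$ and $\dot{\tilde B}$ are bounded, and $\tilde B=O(\varrho)$. Taylor expansion gives

$$\dot\xi=A_r\xi+B_rw+\tilde Bw+O(\beta),\qquad\tilde y=He+O(\beta).$$

Consequently,

$$\dot e=(A_r-LH)e+B_r(\hat\sigma-h)-\tilde Bw+O(\beta). \tag{B.1}$$

*Step 1: the matched part of the error.* Let $q=EHe$. Since $EH$ is Lipschitz and $EHB_r=\mathbb I_m$,

$$\dot q=\hat\sigma-h+O(\varrho+\beta),\qquad\|E\tilde y-q\|\le\kappa_1\beta . \tag{B.2}$$

Take $r_0$ and $\epsilon$ small enough that the first remainder has norm at most $\mu/4$.

Suppose that $\|q\|\ge\kappa_2\beta$ for a large constant $\kappa_2$. Then $\Gamma\|E\tilde y\|\ge\kappa_2-\kappa_1\ge\Delta_h+\mu$, so (13) is saturated. The unit vectors along $q$ and $E\tilde y$ differ by at most $2\kappa_1/\kappa_2$. For $\kappa_2$ large enough, this gives

$$q^\top\hat\sigma\le-(\Delta_h+\mu/2)\|q\|,$$

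and hence $\frac d{dt}\|q\|\le-\mu/4$. Since $q(0)=O(\epsilon)$, we conclude that $q=O(\beta)$ on $[0,\tau]$.

*Step 2: the term $\tilde Bw$.* Define $\eta=\int_0^tu_p-u_f/\omega$. Then $\eta=O(\epsilon)$, and (14) gives

$$u-u_r+\hat\sigma=K_r\hat\xi+\dot\eta . \tag{B.3}$$

Together with (B.2), this yields $w=\frac d{dt}(\eta-q)+O(\varrho+\beta)$.

Let $\chi=\tilde B(\eta-q)$, so that $\chi=O(\beta)$. Using $\varrho^2\le\beta$, we obtain

$$\tilde Bw=\dot\chi-\dot{\tilde B}(\eta-q)+O\big(\varrho(\varrho+\beta)\big)=\dot\chi+O(\beta). \tag{B.4}$$

*Step 3: the remaining part of the error.* Let $\zeta=\Pi(e+\chi)$. Since $e=\Pi e+B_rq$, we have $e=\zeta+O(\beta)$. By (B.1), (B.4) and $\Pi B_r=0$,

$$\dot\zeta=F\zeta+d,\qquad d=O(\beta).$$

The identity $\zeta=\Pi\zeta$ gives $(\mathbb I-\Pi)\dot\zeta=\dot\Pi\zeta$. The identity $\Pi\dot\Pi\Pi=0$ gives $(\mathbb I-\Pi)F\zeta=\dot\Pi\zeta$. Hence $d(t)$ lies in the range of $\Pi(t)$ for almost every $t$.

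Variation of constants and Assumption 4.1 now give $\zeta=O(\beta)$. Therefore $e=O(\beta)$ and $\tilde y=O(\beta)$.

*Step 4: tracking.* Let $z=\hat\xi-B_r\eta$. By (12) and (B.3),

$$\dot z=(A_r+B_rK_r)z+O(\beta),\qquad z(0)=0 .$$

By (5), the function $V=z^\top M(x_r)z$ satisfies $\dot V\le-2\lambda V+O(\beta)\sqrt V$. Thus $z$, $\hat\xi$ and $\xi=\hat\xi-e$ are all $O(\beta)$.

We have shown that $\varrho\le\kappa_3(\epsilon+\varpi(\varrho)\varrho)$, with $\kappa_3\ge1$ independent of $r_0$, $\epsilon$ and $\tau$. Reduce $r_0$ so that $\kappa_3\varpi(r_0)\le1/2$. Then $\varrho\le2\kappa_3\epsilon$.

For $\epsilon<r_0/(2\kappa_3)$, the quantity $\max\{\|\xi\|,\|\hat\xi\|\}$ starts below $r_0$ and, by continuity, never reaches it. All signals remain bounded and the $R_j$ remain uniformly invertible, so the solution extends to all $t$. ∎

**Proof of Theorem 5.1.** Lemma 5.2, (4) and (6) give (16). The bounds $\|u_f\|\le\Delta_v$ and $\|u_p\|\le k\sqrt{2m}\,\mu$ give (17).

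We have $\|\dot u_f\|\le2\omega\Delta_v=O(1/\epsilon)$. For $k\ge1$ we also have $\|\dot u_p\|=O(1/T_1)$, while $u_p=0$ for $k=0$. This gives (18). The preceding estimates use the plan only through the quantities listed in the theorem. ∎

**Proof of Theorem 5.2.** Parts (a) and (b) follow the dimension count familiar from [18, 19].

(a) The map $\phi_{2n}$ contains $\Theta=(\partial_{b_1}^ic)_{i=0}^{2n}$. Since $b_1\ne0$, every point $x$ has local coordinates $z$, centered at $x$, in which $b_1=\partial/\partial z_1$.

Let $\delta$ be a nonzero tangent vector at $x$, and choose $l$ so that its $l$-th coordinate is nonzero. For the function $z_1^iz_l$ in place of $c$, the vector $\frac{\partial\Theta}{\partial x}\delta$ is a nonzero multiple of the $i$-th basis vector. Polynomials of degree at most $2n+1$ realize every jet of that order. Hence $P\mapsto\frac{\partial\Theta}{\partial x}(x)\delta$ maps onto $\mathbb R^{2n+1}$. The pairs $(x,\delta)$ with $\|\delta\|=1$ form a manifold of dimension $2n-1$. By Lemma A.1, $\Theta$ is an immersion for almost every $P$.

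Now let $x\ne x'$, and let $\ell$ be affine with $\ell(x')=0$ and $\ell(x)=1$. The polynomials $\ell^{2n+1}P_1$ with $\deg P_1\le2n$ have zero $2n$-jet at $x'$ and realize every $2n$-jet at $x$. Using the jets of $z_1^i$, we see that $P\mapsto\Theta(x)-\Theta(x')$ maps onto $\mathbb R^{2n+1}$. The pairs $(x,x')$ form a manifold of dimension $2n$. Lemma A.1 gives injectivity for almost every $P$.

Neither null set depends on the plan. Proposition 4.1(a) completes the proof of (a).

(b) For a unit vector $\alpha\in\mathbb R^m$, the vector $G_1(x)\alpha$ has two blocks. The first is $\nabla c^\top B\alpha$. The second is $B^\top\nabla^2c\,B\alpha$ plus terms linear in $\nabla c$.

Quadratic perturbations assign $\nabla c(x)$ and the symmetric matrix $\nabla^2c(x)$ freely. Since $B\alpha\ne0$ and $B^\top$ is onto, the map $P\mapsto G_1(x_r(t))\alpha$ is onto $\mathbb R^{m+1}$. It is Lipschitz in $(t,\alpha)$, which ranges over a manifold of dimension $m$. By Lemma A.1, for almost every $P$ the matrix $G_1(x_r(t))$ has rank $m$ for all $t$. Apply Proposition 4.1(b).

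(c) An injective immersion of $\mathcal D$ satisfies $\|x-x'\|\le\kappa\|\phi_k(x)-\phi_k(x')\|$ on the compact set $\mathcal X$.

First run (10) and (11) with $u_f=0$ and accuracy $\epsilon'$, until the time $t_1\le k\epsilon'$ at which $\hat\phi_k$ becomes available. The state moves by $O(\epsilon')$ and stays in $\mathcal X$. Let $x_0$ minimize $\|\phi_k(\cdot)-\hat\phi_k(t_1)\|$ over $\mathcal X$. Lemma 5.1 gives $\|x_0-x(t_1)\|\le\kappa'\epsilon'$ for some $\kappa'\ge1$. Take $\epsilon'=\epsilon/\kappa'$.

For small $\epsilon$, condition (4) holds at time $t_1$ with margin $\rho_a/2$. Start the controller of Theorem 5.1 at that time. Its constants are independent of $x_0$ by Proposition 4.1(a). The triangle inequality gives

$$\sqrt{\mathcal E(x^\star(t_1),x_0)}\le\sqrt{\mathcal E(x_0^\star,x(0))}+O(\epsilon).$$

Since $t_1=O(\epsilon)$, the bound (16) follows on the whole time interval with a larger $\kappa$. Both phases satisfy (17). ∎

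**Proof of Theorem 5.3.** Suppose that a feedback keeps the tube of radius $r$, where $r$ is small. In case (b), suppose also that $r\Delta_{\dot u}$ is small. Let $(x,u)$ be a closed-loop solution for $h=0$. We construct a second solution that has the same input and output but moves a distance $3r$ from $x$. The constants below may depend on $\bar u$, but not on the feedback, $r$ or $\Delta_{\dot u}$.

In cases (b) and (c), put $\phi=c$ and $\iota=1$.

In case (a), the ranks of $\partial\phi_j/\partial x$ at $\bar x$ are nondecreasing in $j$ and at most $n$. Hence the ranks for $j$ and $j+1$ agree for some $j\le n$. Put $\phi=\phi_j$ and $\iota=0$. By the constant rank theorem, $\phi_{j+1}$ is a smooth function of $\phi$ near $\bar x$.

In every case, $G=\frac{\partial\phi}{\partial x}B$ has constant rank less than $m$ near $\bar x$. In case (a), this is because $G_j$ is a submatrix of $G_n$. Choose a smooth unit vector $g(x)\in\ker G(x)$, and define

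$$\Phi(x,x',u)=G^\dagger(x')\Big[\partial_f\phi(x)-\partial_f\phi(x')+\iota\big(G(x)-G(x')\big)u\Big].$$

Let $x'=x$ and $h'=0$ up to time $\bar t$. Afterwards, solve

$$\dot x'=f(x')+B(x')(u+h'),\qquad h'=\Phi(x,x',u)+\tfrac12\Delta_{h_t}(t-\bar t)\,g(x'), \tag{B.5}$$

until the first time $t_1$ at which $\delta=x'-x$ has norm $3r$.

*Separation.* We have $\|x(\bar t)-\bar x\|\le r$, and the velocities are bounded. Until $t_1$, both trajectories therefore stay near $\bar x$ on a time interval whose length is independent of $r$. There $\Phi=O(r)$, and

$$\dot\delta=\tfrac12\Delta_{h_t}(t-\bar t)B(x')g(x')+O(r). \tag{B.6}$$

Project (B.6) onto the nonzero vector $B(\bar x)g(\bar x)$ and integrate. This gives

$$3r\ge\kappa^{-1}(t-\bar t)^2-\kappa r(t-\bar t).$$

For small $r$, it follows that $t_1$ exists and $t_1-\bar t=O(\sqrt r)$. Hence $h'$ and $\dot\delta$ are $O(\sqrt r)$ on $[\bar t,t_1]$.

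*Equal outputs.* In cases (b) and (c) we have $GG^\dagger=\mathbb I_p$, so (B.5) gives $\frac d{dt}c(x')=\frac d{dt}c(x)$.

In case (a), put $N=\mathbb I-GG^\dagger$. Then

$$\frac d{dt}\big(\phi(x')-\phi(x)\big)=N(x')\big[\partial_f\phi(x')-\partial_f\phi(x)\big]+\big(G(x')-G(x)\big)u .$$

The maps $G$, $N$ and $N\partial_f\phi$ are locally Lipschitz functions of $\phi$. The right side is therefore $O(\|\phi(x')-\phi(x)\|)$. Grönwall's inequality gives $\phi(x')=\phi(x)$, and in particular $c(x')=c(x)$.

By causality, $(x',u)$ is in all cases a closed-loop solution on $[0,t_1]$ for the uncertainty $h'(t)$.

*Admissibility.* For small $r$ we have $\|h'\|\le\Delta_h$, which is all that case (c) requires.

In cases (a) and (b), $h'$ is absolutely continuous, with $h'(\bar t)=0$. The function $\Phi$ is $\mathcal C^1$ and vanishes when $x=x'$. Thus $\frac{\partial\Phi}{\partial x}+\frac{\partial\Phi}{\partial x'}$ vanishes there too, and it is uniformly $o(1)$ along the pair as $r\to0$. Differentiating (B.5) and using $\dot\delta=O(\sqrt r)$ gives

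$$\|\dot h'\|\le\tfrac12\Delta_{h_t}+o(1)+\kappa\|G(x)-G(x')\|\,\Delta_{\dot u}. \tag{B.7}$$

The last term is absent in case (a), and it is $O(r\Delta_{\dot u})$ in case (b). Hence $\|\dot h'\|\le\Delta_{h_t}$. Holding $h'$ constant after $t_1$ gives an admissible uncertainty.

At time $t_1$ the two states are $3r$ apart, so they cannot both lie in $\Omega(r,x^\star(t_1))$. This contradiction proves all three claims. ∎

**Proof of Corollary 5.1.** The rank of $G_n$ is locally constant at regular points, so it is constant along the plan. If it is less than $m$, apply Theorem 5.3(a) with $\bar t=0$.

Suppose that it equals $m$. Shrink $\mathcal X$ and $\mathcal D$ to thin tubes about the plan whose closures consist of regular points. There the nonzero eigenvalues of each $G_{j-1}G_{j-1}^\top$ are bounded below. The canonical projector can thus be written as $N_j(G)=\vartheta_j(GG^\top)$, where $\vartheta_j$ is a smooth scalar cutoff that equals one near zero and vanishes at those eigenvalues. This choice satisfies Definition 4.1.

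Apply Proposition 4.1(b) and Theorem 5.1 with $k=n$ and $x_r=x^\star$. The radius is $\kappa\epsilon$, and the bound (17) does not depend on $\epsilon$. ∎

## References

[1] A. Lakshmanan, A. Gahlawat, N. Hovakimyan, "Safe feedback motion planning: A contraction theory and $\mathcal L_1$-adaptive control based approach," arXiv:2004.01142, 2020.

[2] I. R. Manchester, J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, 2017.

[3] S. Singh, B. Landry, A. Majumdar, J.-J. Slotine, M. Pavone, "Robust feedback motion planning via contraction theory," *Int. J. Robotics Research*, 2023.

[4] P. Zhao, A. Lakshmanan, K. Ackerman, A. Gahlawat, M. Pavone, N. Hovakimyan, "Tube-certified trajectory tracking for nonlinear systems with robust control contraction metrics," arXiv:2109.04453, 2021.

[5] N. Hovakimyan, C. Cao, *$\mathcal L_1$ Adaptive Control Theory*, SIAM, 2010.

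[6] P. Zhao et al., "Guaranteed trajectory tracking under learned dynamics with contraction metrics and disturbance estimation," arXiv:2112.08222, 2021.

[7] Z. Wu et al., "$\mathcal L_1$Quad: $\mathcal L_1$ adaptive augmentation of geometric control for agile quadrotors with performance guarantees," arXiv:2302.07208, 2023.

[8] G. Chou, N. Ozay, D. Berenson, "Safe output feedback motion planning from images via learned perception modules and contraction theory," *Workshop on the Algorithmic Foundations of Robotics*, 2022.

[9] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, 1983.

[10] B. L. Walcott, S. H. Żak, "State observation of nonlinear uncertain dynamical systems," *IEEE Trans. Autom. Control*, 1987.

[11] L. B. Freidovich, H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Autom. Control*, 2008.

[12] H. Lee, S. Snyder, N. Hovakimyan, "$\mathcal L_1$ adaptive output feedback for nonsquare systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, 2021.

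[13] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, 1994.

[14] P. Combes, A. K. Jebai, F. Malrait, P. Martin, P. Rouchon, "Adding virtual measurements by signal injection," *American Control Conference*, 2016.

[15] D. Surroop, P. Combes, P. Martin, P. Rouchon, "Third-order virtual measurements with signal injection," *IEEE Conference on Decision and Control*, 2019.

[16] A. Scheinker, M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, 2013.

[17] A. Martinelli, "Nonlinear unknown input observability: Extension of the observability rank condition," *IEEE Trans. Autom. Control*, 2019.

[18] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, 1981.

[19] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Mathematics* 898, Springer, 1981.

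[20] R. M. Hirschorn, "Invertibility of multivariable nonlinear control systems," *IEEE Trans. Autom. Control*, 1979.
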